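\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}

\def\F{\mathbb{F}}
\def\G{\mathcal{G}}
\def\V{\mathcal{V}}
\def\N{\mathcal{N}}
\def\C{\mathcal{C}}
\def\H{\mathcal{H}}
\def\S{\mathcal{S}}
\def\view{{\sf View}}

\title{\LARGE \bf Hiding the Network in Peer-to-Peer Optimization in Polynomial Time: $(t+1)$-Connectivity Suffices Against $t=\Omega(n)$ Passive Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zero-sum masks protect the affine parts of agents' costs against $t$ passively corrupted agents in a $(t+1)$-connected network, but the optimization that follows can expose the network itself. We give a protocol that also hides the network, with exponentially small statistical error and without computational assumptions or trusted setup. For every constant $\gamma>0$ and $t\ge\gamma n$, it runs in polynomial time on \emph{every} $(t+1)$-connected network of $n$ agents. This connectivity is necessary even when the network is public. For costs with public non-affine parts and finite-precision affine parts, a static passive adversary learns only the aggregate cost. If also $t<n/2$, the costs may be entirely private, provided they are finitely described and have an efficient centralized solver, and the adversary learns only the solver's output. For general $t$ the complexity is $n^{O(n/\delta)}$ times a polynomial in the security parameter and precision, where $\delta\ge t+1$ is a known lower bound on the degrees.
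\end{abstract}
\begin{IEEEkeywords}
privacy; distributed optimization; topology-hiding computation
\end{IEEEkeywords}

\section{Introduction}

In peer-to-peer distributed optimization, $n$ agents minimize the sum of their costs by exchanging messages with their neighbors. Gupta and Chopra~\cite{gc}, building on~\cite{gv}, showed that zero-sum masks hide the affine parts of the honest agents' costs, up to their sum, from any passive coalition that is not a vertex cut; see also~\cite{ggcv}. Their protocol tolerates $t$ corruptions on any $(t+1)$-connected network. They stress that, unlike generic secure computation, it needs each agent to know only its own neighbors.

An agent that does not need to know the network may nevertheless learn it. The covariance of the masks in~\cite{gc} is a multiple of the graph-Laplacian, and the iterates of a consensus algorithm reveal how far and how fast information travels. When links represent trading partners, social ties or power lines, they can be as sensitive as the costs. This paper asks whether the same connectivity condition suffices to keep the network private too, unconditionally and efficiently.

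Cryptographers study this question as \emph{topology-hiding computation}~\cite{hj,mor}. Under computational assumptions it has efficient solutions on all connected graphs~\cite{alm}. Without such assumptions, even broadcasting one bit is difficult. On some classes of graphs, hiding the topology from one corrupted agent already implies key agreement, whereas on cycles it is possible unconditionally~\cite{bbcmm}.

The closest earlier work is by Ball et al.~\cite{ball}, who achieve unconditional topology hiding on all $2$-connected graphs against \emph{one} corruption. Banoun, Boyle and Cohen~\cite{bbc} give the first such broadcast protocol for several corruptions on a non-degenerate class, the friendship graphs. We know of no published protocol for all $(t+1)$-connected graphs and general $t$. Guessing the network is a natural approach, but it cannot be efficient, since there are exponentially many networks. For known networks the standard benchmark is much stronger: polynomial complexity against a constant fraction of corruptions~\cite{bgw}, at the optimal connectivity $t+1$~\cite{ddwy}.

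\subsection{Summary of Contribution}

We attain this benchmark for hidden networks. The main result (Theorem~\ref{thm:main}) is an explicit protocol that computes a sum on any $(t+1)$-connected network. It reveals nothing further about the inputs or the network to $t$ passive agents, up to a small statistical error. Its complexity in $n$ is $n^{O(n/t)}$, which is polynomial for every constant fraction of corruptions, including a dishonest majority. No spectral expansion is assumed; the network may, for instance, be a ring of cliques joined by matchings.

For $n\ge 2t+2$ the protocol has two phases.
\begin{enumerate}
\item The agents move masked values to the receiver's neighborhood along each order in a short public list. Some order works on every admissible network, and no coalition of $t$ agents can tell which orders work.
\item The receiver's neighborhood combines the results without testing them. Each order proposes a linear update of a secret vector. The first working order drives the vector to a state that contains the answer and is fixed by all later updates. The proposed coefficients look uniformly random throughout.
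\end{enumerate}
For $n\le 2t+3$ we give a separate, perfectly private protocol with three rounds. Corollaries~\ref{cor:aff} and~\ref{cor:all} apply these protocols to optimization.

Several ingredients are borrowed. The masks are the finite-field version~\cite{gkc} of those in~\cite{gc}. Trying many routes whose failures look like noise is in the spirit of~\cite{ball}. Our multiplication step uses Beaver's triples~\cite{beaver}, combined by polynomial interpolation as in~\cite{hikn,pw}, and the list of orders uses min-wise hashing from limited independence~\cite{indyk}. What we add is a way to use these tools while hiding which attempts fail, at an overhead polynomial in the number of attempts.

\section{Notation and Preliminaries}

The network is a simple undirected graph $\G$ on $\V=\{1,\ldots,n\}$, and $\N_i$ is the set of neighbors of $i$. For $1\le t\le n-2$, we call $\G$ \emph{$(t+1)$-connected} if it stays connected after the removal of any $t$ or fewer nodes. Every degree is then at least $t+1$.

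Let $\F$ be the field of prime order $q>n$. We identify the agents with nonzero elements of $\F$. The Lagrange coefficients $\ell_i=\prod_{j\ne i}j/(j-i)$ are nonzero, and
\begin{equation}
\sum_{i\in\V}\ell_iP(i)=P(0)\quad\text{whenever }\deg P\le n-1. \label{eq:lag}
\end{equation}

In a \emph{masking round}, each agent $i$ sends an independent uniform $\mu_{ij}\in\F^k$ to each $j\in\N_i$, and sets
\[
\omega_i=\sum_{j\in\N_i}(\mu_{ji}-\mu_{ij}).
\]
Thus $\sum_i\omega_i=0$. We use the following fact (cf.~\cite{gc,gkc}).

\begin{lemma}\label{lem:mask}
Let $\C\subset\V$, and suppose $\H=\V\setminus\C$ induces a connected graph. Given all values sent on edges incident to $\C$, the sum $\sum_{i\in\H}\omega_i$ is determined, and $(\omega_i)_{i\in\H}$ is uniform subject to this sum.
\end{lemma}
\begin{IEEEproof}
The differences $\mu_{ji}-\mu_{ij}$ on the edges inside $\H$ are independent and uniform. The incidence matrix of a connected graph maps onto the space of zero-sum vectors.
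\end{IEEEproof}

\subsection{Problem Formulation}

Communication is synchronous, over private links. Agent $i$ knows its label, its input, $\N_i$, and the parameters $n,t,q,\delta$, where $\delta\ge t+1$ is a lower bound on all degrees. One may always take $\delta=t+1$. We call $\G$ \emph{admissible} if it is $(t+1)$-connected and has minimum degree at least $\delta$. Agents can privately sample uniform field elements, and they share no randomness in advance.

A computationally unbounded adversary corrupts a set $\C$ of at most $t$ agents before the execution. The corrupted agents follow the protocol. Let $\H=\V\setminus\C$. The random variable $\view_\C$ consists of their neighbor sets, inputs, coins and received messages.

\begin{definition}\label{def:priv}
A protocol computes $f=(f_1,\ldots,f_n)$ with \emph{$(t,\epsilon)$-network privacy} if, for each $\C$ with $|\C|\le t$, there is a randomized map ${\sf Sim}$ with the following property. For every admissible $\G$ and all inputs $x$, the pair $(\view_\C,\text{ all outputs})$ is within total variation distance $\epsilon$ of
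\[
\big({\sf Sim}\big((\N_i,x_i,f_i(x))_{i\in\C}\big),\ f(x)\big).
\]
\end{definition}

This is the statistical form of the notion in~\cite{mor}. The simulator is told nothing about the links between honest agents. The case $\C=\emptyset$ says that the outputs are correct with probability at least $1-\epsilon$.

Agent $i$ holds a cost $h_i:\mathbb{R}^m\to\mathbb{R}$, and the goal is to minimize $\sum_ih_i$. We reduce this to \emph{summation}: each agent holds $x_i\in\F$, a public receiver $r$ must output $s=\sum_ix_i$, and the other agents have no output. We write $\S=\N_r\cup\{r\}$ and call its elements \emph{members}. Each agent knows whether it is a member. Since $|\S|\ge t+2$, some member is honest.

\section{Network-Private Distributed Optimization}

We first describe the summation protocol for $n\ge2t+2$.

\subsection{First Phase: Transfers Along Public Orders}

Given a linear order $\sigma$ of $\V$, a \emph{peak} is an agent with no later neighbor. The order is \emph{good} for $\G$ if every peak is a member, and \emph{bad} otherwise.

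The protocol uses a list $\sigma_1,\ldots,\sigma_N$ that does not depend on $\G$. Fix a prime $p\in(n,2n]$. For each polynomial $\phi$ of degree at most $4$ over $\F_p$, sort the agents by $\phi(i)\in\{0,\ldots,p-1\}$, breaking ties by label. Then, for each sequence of at most $13n/\delta$ distinct agents ending in $r$, move that sequence to the end. This gives
\begin{equation}
N\le(2n)^5\,n^{13n/\delta} \label{eq:N}
\end{equation}
orders.

A \emph{register} $[z]$ consists of one share in $\F$ per member. Its \emph{value} $z$ is the sum of the shares. Members form linear combinations of registers locally, and $r$ adds any constant term. In a \emph{random register}, each member picks a fresh uniform share.

\smallskip\noindent\textbf{Transfer along $\sigma$}, on inputs $z_1,\ldots,z_n\in\F$:
\begin{enumerate}
\item The agents run a masking round.
\item They act one per round, in the order $\sigma$. The \emph{total} of agent $i$ is $z_i+\omega_i$ plus all pieces that it has received. It splits its total into uniformly random additive pieces: one sent to each later neighbor and, if $i$ is a member, one kept as its share. A peak that is not a member discards its total.
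\end{enumerate}
The result is a register of value $\sum_iz_i-\eta$, where the \emph{loss} $\eta$ is the sum of the discarded totals. To transfer one agent's value, all other agents use input zero. Every transfer uses fresh coins.

\smallskip\noindent\textbf{Opening $[z]$ along $\sigma$.} The agents run a transfer with all inputs zero, and the members add the resulting shares to their shares of $[z]$. They send these sums to $r$, which adds them and announces the result to the members. The \emph{announced value} is $z-\eta$.

\subsection{Second Phase: Combining the Orders}

\noindent\textbf{Multiplying $[u]$ and $[v]$ along $\sigma$:}
\begin{enumerate}
\item The members form shared polynomials $P$ and $Q$ of degrees at most $t+1$ and $t$. Their constant terms are $[u]$ and $[v]$, and their other coefficients are random registers.
\item Each agent $i\in\V$ picks uniform $a_i,b_i\in\F$. The values $a_i$, $b_i$ and $a_ib_i$ are transferred along $\sigma$ into registers $[\hat a_i]$, $[\hat b_i]$ and $[\hat c_i]$.
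\item For each $i$, the registers $[P(i)-\hat a_i]$ and $[Q(i)-\hat b_i]$ are opened along $\sigma$. Let $e_i$ and $g_i$ be the announced values.
\item The result is the register
\begin{equation}
[w]=\sum_{i\in\V}\ell_i\big([\hat c_i]+e_i[\hat b_i]+g_i[\hat a_i]+e_ig_i\big). \label{eq:mul}
\end{equation}
\end{enumerate}

The members cannot simply test the orders and keep a good one, because the outcome would reveal information about $\G$. They proceed as follows.

\smallskip\noindent\textbf{Protocol A.} The members create random registers $[y]$ and $[d_1],\ldots,[d_N]$. For $j=1,\ldots,N$, the agents perform the following stage, with all operations along $\sigma_j$. The index $k$ ranges over $\{0\}\cup\{j+1,\ldots,N\}$.
\begin{enumerate}
\item Transfer $x_1,\ldots,x_n$ into a register $[s_j]$. Set $[v_0]=[s_j]-[y]$, and $[v_k]=-[d_k]$ for $k>j$.
\item Compute $[d_j^{\,q-2}]$ by repeated squaring. For each $k$, take a random register $[\rho_k]$ and use two more multiplications to evaluate
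\begin{equation}
\rho_k+d_j^{\,q-2}\cdot(v_k-d_j\cdot\rho_k). \label{eq:lam}
\end{equation}
Open the result, and let $\lambda_k$ be the announced value.
\item Update, locally,
\begin{align}
[y]&\leftarrow[y]+\lambda_0[d_j],\nonumber\\
[d_k]&\leftarrow[d_k]+\lambda_k[d_j]\qquad(k>j). \label{eq:upd}
\end{align}
\end{enumerate}
Finally, the members send their shares of $[y]$ to $r$, which outputs their sum.

With exact arithmetic, \eqref{eq:lam} equals $v_k/d_j$ if $d_j\ne0$, and $\rho_k$ if $d_j=0$. A good order with $d_j\ne0$ therefore sets $y=s$ and sets every later $d_k$ to zero. The updates \eqref{eq:upd} involve no transfer, so no later order can disturb this state.

\subsection{A Protocol for Large Coalitions}

Multiplication needs $n\ge2t+2$. For $n\le2t+3$ we use a different protocol. Let $D=n-t-2$ and $\nu(\xi)=(1,\xi,\ldots,\xi^D)\in\F^{D+1}$. Any $D+1$ of these vectors at distinct points form a basis.

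\smallskip\noindent\textbf{Protocol B.}
\begin{enumerate}
\item The agents run a masking round in $\F^{D+1}$.
\item Agent $i$ picks a uniformly random solution $(m_{ij})_j$ of
\begin{equation}
\sum_{j\in\N_i\cup\{i\}}m_{ij}\,\nu(j)=x_i\,\nu(0)+\omega_i, \label{eq:B}
\end{equation}
and sends $m_{ij}$ to each neighbor $j$. Solutions exist because $|\N_i|+1\ge t+2\ge D+1$.
\item Agent $j$ computes $M_j=\sum_{i\in\N_j\cup\{j\}}m_{ij}$. Each member $j$ sends $M_j$ to $r$, which outputs $\sum_{j\in\S}\psi(j)M_j$, where $\psi(\xi)=\prod_{j\notin\S}(1-\xi/j)$.
\end{enumerate}

\subsection{Privacy Analysis}

Fix an admissible $\G$ and a set $\C$ with $|\C|\le t$. We begin by showing that the list contains a good order.

\begin{lemma}\label{lem:list}
In some $\sigma_j$, the only peak is $r$.
\end{lemma}
\begin{IEEEproof}
Choose $\phi$ uniformly, so that its values are $5$-wise independent. Fix an agent $i$ and $\delta$ of its neighbors, and condition on $\phi(i)=p-1-k$. The number $X$ of these neighbors with a larger value is a sum of $4$-wise independent indicators, with mean $\beta=\delta k/p$. Hence $\mathbb{E}(X-\beta)^4\le\beta+3\beta^2$, which gives $\Pr(X=0)\le\min\{1,4/\beta^2\}$. Averaging over $k$, agent $i$ is a peak of the sorted order with probability at most
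\[
\frac1p+\int_0^\infty\min\Big\{1,\frac{4}{\delta^2\xi^2}\Big\}\,d\xi=\frac1p+\frac4\delta\le\frac5\delta .
\]
Fix a $\phi$ for which there are at most $5n/\delta$ peaks.

Start with $Y=W=\{r\}$. While some agent is at distance exactly $3$ from $Y$, add it to $Y$, and add it and the two interior nodes of a shortest connecting path to $W$. The closed neighborhoods of the nodes of $Y$ are disjoint, so $|Y|\le n/\delta$. At the end, $W$ is connected, $|W|\le3n/\delta$, and every agent is within distance $2$ of $Y$. Adding at most two nodes per peak gives a connected set $W$ that contains $r$ and all peaks, with $|W|\le13n/\delta$.

Move $W$ to the end, in reverse breadth-first order from $r$ within $W$. Each node of $W\setminus\{r\}$ now has a later neighbor. Each node outside $W$ had a later neighbor, and that neighbor is still later.
\end{IEEEproof}

The next lemma says that good and bad transfers look the same. Note that the schedule of messages from $\H$ to $\C$ in a transfer is determined by $\sigma$ and $(\N_c)_{c\in\C}$.

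\begin{lemma}\label{lem:tr}
A transfer with fixed inputs has the following properties.
\begin{enumerate}
\item[(a)] The messages from $\H$ to $\C$ are independent, uniform, and independent of the coins of $\C$.
\item[(b)] The joint law of these messages, these coins and $\eta$ does not depend on the honest inputs. If $\sigma$ is good then $\eta=0$, and if $\sigma$ is bad then $\eta$ is uniform.
\item[(c)] Given these messages, these coins and $\eta$, the honest members' shares are uniform subject to the register having value $\sum_iz_i-\eta$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The masking messages from $\H$ to $\C$ are fresh uniform values. Condition on them and on the coins of $\C$.

Consider an auxiliary experiment in which $(z_i+\omega_i)_{i\in\H}$ is replaced by a uniform vector in $\F^{\H}$. Each honest total is then uniform and independent of everything that precedes it. So all pieces sent or kept by honest agents, and all totals discarded by them, are independent and uniform.

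By Lemma~\ref{lem:mask}, the real experiment is the auxiliary one conditioned on that vector having the correct sum. Splitting preserves sums, so this is the event
\[
(\text{sum of all kept shares})+\eta=\sum_iz_i .
\]
Fix an honest member. Its kept share occurs once in this equation and affects no message, no other share and no discarded total. The conditioning therefore determines this share and leaves the joint law of all the other variables unchanged. This proves (a), (c) and the first claim of (b).

If $\sigma$ is good, nothing is discarded. If an honest agent discards, its total is uniform and independent of the other discarded totals, so $\eta$ is uniform. Suppose that only corrupted agents discard, and let $c$ be one of them. It has an honest neighbor $i$, since its degree exceeds $t$. By (a), $\mu_{ic}$ is uniform given the other messages from $\H$ and the coins of $\C$. With these fixed, $\mu_{ic}$ enters the total of $c$ with coefficient one and enters no other corrupted agent's total. Again $\eta$ is uniform.
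\end{IEEEproof}

In the last case of the proof, the adversary knows the loss. We therefore cannot treat losses as secret noise, and the next proof conditions on them.

The \emph{trace} of Protocol A consists of the coins of $\C$, the messages from $\H$ to $\C$ in all transfers, and all announced values. We call a part of the trace \emph{noise} if the coins have their prescribed law, and the messages and announced values are independent, uniform and independent of the coins. The value of a new random register is uniform given the coins of $\C$, since some member is honest.

\begin{lemma}\label{lem:mul}
Let $n\ge2t+2$, and condition on the entire execution before a multiplication. The trace of the multiplication is noise. If $\sigma$ is good then $w=uv$. If $\sigma$ is bad, the pair consisting of this trace and $w$ is within total variation distance $1/q$ of noise together with an independent uniform element of $\F$.
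\end{lemma}
\begin{IEEEproof}
Let $\Omega$ consist of the coins of $\C$, and the messages from $\H$ to $\C$ and the losses in all $5n$ transfers. By Lemma~\ref{lem:tr}(b), given $\Omega$, the values $(a_i,b_i)_{i\in\H}$ and the nonconstant coefficients of $P$ and $Q$ are independent and uniform. Labeling the losses in the natural way,
\begin{align*}
e_i&=P(i)-a_i+\eta_i^a-\eta_i^e,\\
g_i&=Q(i)-b_i+\eta_i^b-\eta_i^g .
\end{align*}
Since $|\C|\le t$, the vector $(P(i),Q(i))_{i\in\C}$ is uniform. For $i\in\H$, the values $a_i$ and $b_i$ act as one-time pads. Hence $(e,g)$ is uniform given $\Omega$, and the trace is noise by Lemma~\ref{lem:tr}(a).

If $\sigma$ is good, all losses vanish. Then \eqref{eq:mul} and \eqref{eq:lag} give $w=\sum_i\ell_iP(i)Q(i)=uv$, because $\deg PQ\le2t+1\le n-1$.

Let $\sigma$ be bad. Put $Z(\xi)=\xi\prod_{c\in\C}(\xi-c)$, which has degree at most $t+1$. For $\theta\in\F$, consider the substitution
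\[
P\mapsto P+\theta Z,\qquad a_i\mapsto a_i+\theta Z(i)\quad(i\in\V).
\]
It fixes $P(0)$, the corrupted agents' $a_i$, and $(e,g)$. It therefore preserves the conditional law of $(P,Q,a,b)$ given $(\Omega,e,g)$, which is uniform on an affine space. By \eqref{eq:mul}, it adds $\theta\Gamma$ to $w$, where
\[
\Gamma=\sum_{i\in\V}\ell_iZ(i)(b_i+g_i)=\sum_{i\in\H}\ell_iZ(i)(\eta_i^b-\eta_i^g).
\]
The second equality uses $\sum_i\ell_iZ(i)Q(i)=Z(0)Q(0)=0$.

Thus $\Gamma$ is a function of $\Omega$, and $w$ is uniform given $(\Omega,e,g)$ whenever $\Gamma\ne0$. By Lemma~\ref{lem:tr}(b), the losses of the separate transfers are independent and uniform. Also $\ell_iZ(i)\ne0$ for $i\in\H$. Hence $\Pr(\Gamma=0)=1/q$.
\end{IEEEproof}

\begin{theorem}\label{thm:A}
If $n\ge2t+2$, Protocol A computes the sum with $(t,\epsilon)$-network privacy, where
\[
\epsilon=\frac{T+1}{q},\qquad T=2N(N+\log_2q).
\]
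It sends $O(n^3T)$ field elements.
\end{theorem}
\begin{IEEEproof}
There are at most $T$ multiplications. Each uses $5n$ transfers of $O(n^2)$ field elements, which gives the communication bound. We prove privacy in three steps.

\emph{Step 1: the view can be generated from the trace and the final value of $y$.} If $r$ is honest, the trace and the corrupted agents' inputs and neighbor sets determine the view. If $r\in\C$, then $\S$ is known, and the view also contains the honest members' messages to $r$ in the openings and in the last step.

In an opening, these messages are masked by shares that are used nowhere else. By Lemma~\ref{lem:tr}(c), they are uniform subject to producing the announced value. The rest of the execution depends on them only through that value, so they can be sampled from the trace.

For the last step, fix an honest member. Write the honest members' initial shares of $[y]$ as their sum, placed at this member, plus a zero-sum vector $\zeta$. The vector $\zeta$ is uniform. It is independent of the trace, all register values, the shares of all $[d_k]$, and the messages in the openings. By \eqref{eq:upd}, the final honest shares of $[y]$ equal $\zeta$ plus a function of these variables. They are therefore uniform subject to the final value of $y$.

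It remains to show that the pair consisting of the trace and the final $y$ is within distance $\epsilon$ of (noise, $s$).

\emph{Step 2: idealizing the bad orders.} Consider the process formed by the trace and the register values. Replace the value produced by each multiplication along a bad order by a fresh uniform element. By Lemma~\ref{lem:mul}, applied to one multiplication at a time, this changes the law of the process by at most $T/q$. In the modified process, the trace of each multiplication and each transfer is noise, independent of the earlier trace and register values.

\emph{Step 3: the announced coefficients.} In a stage with a bad order, each $\lambda_k$ includes, as a summand, the result of the outer multiplication in \eqref{eq:lam}. That result is fresh, uniform, and used nowhere else. So the $\lambda_k$ are uniform and independent of each other, of the rest of the trace so far, and of the values of $y,d_1,\ldots,d_N$ before the update.

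Let $\sigma_J$ be the first good order, which exists by Lemma~\ref{lem:list}. We claim that, at the start of each stage $j\le J$, the vector $(y,d_j,\ldots,d_N)$ is uniform and independent of the trace. This holds for $j=1$. A bad stage preserves it, because its trace is independent of this vector and \eqref{eq:upd} is a bijection for fixed $\lambda$.

In stage $J$ all arithmetic is exact, and $s_J=s$. With probability $1-1/q$, independently of the trace so far, we have $d_J\ne0$. Condition on this event. Then
\[
\lambda_0=(s-y)/d_J,\qquad\lambda_k=-d_k/d_J\quad(k>J).
\]
By the claim, these values are independent and uniform given the rest of the trace so far. After the update, $y=s$ and $d_k=0$ for all $k>J$.

In each later stage $d_j=0$, so the values of $y$ and the $d_k$ no longer change. A later good stage announces the fresh uniform values $\rho_k$, and bad stages were treated above. Thus, conditioned on an event of probability $1-1/q$, the whole trace is noise and the output is $s$. Adding the error of Step~2 completes the proof.
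\end{IEEEproof}

\begin{theorem}\label{thm:B}
If $n\le2t+3$, Protocol B computes the sum with $(t,0)$-network privacy. It uses three rounds and $O(n^3)$ field elements.
\end{theorem}
\begin{IEEEproof}
Summing \eqref{eq:B} over $i$ gives $\sum_{j\in\V}M_j\nu(j)=s\,\nu(0)$. The polynomial $\psi$ has degree $n-|\S|\le D$, vanishes on $\V\setminus\S$, and has $\psi(0)=1$. So the output is $s$.

Condition on the coins of $\C$ and on the uniform masking messages sent to $\C$. By Lemma~\ref{lem:mask}, the right-hand sides of \eqref{eq:B} for $i\in\H$ are uniform subject to their sum $\tau$. The vector $\tau$ is determined by the conditioning and by $\sum_{i\in\H}x_i$. Each left-hand side is a surjective linear function of $(m_{ij})_j$. Hence the array $(m_{ij})_{i\in\H}$ is uniform subject to $\sum_{i\in\H}\sum_jm_{ij}\nu(j)=\tau$.

For $j\in\H$, let $M'_j$ be the part of $M_j$ contributed by honest agents. These are sums over disjoint sets of entries, and each set is nonempty since it contains $m_{jj}$. So the messages $m_{ic}$ from $\H$ to $\C$ and the values $M'_j$ are jointly uniform subject to
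\begin{equation}
\sum_{c\in\C}\ \sum_{i\in\N_c\cap\H}m_{ic}\,\nu(c)+\sum_{j\in\H}M'_j\,\nu(j)=\tau. \label{eq:tau}
\end{equation}
This law does not involve the edges inside $\H$, and these variables determine the rest of the view.

If $r\in\C$, the simulator knows $s$ and hence $\tau$, and it samples a uniform solution of \eqref{eq:tau}. If $r\notin\C$, it needs only the $m_{ic}$. These are independent and uniform, because $|\H|\ge D+2$ and so the vectors $\nu(j)$, $j\in\H$, span $\F^{D+1}$.
\end{IEEEproof}

The ranges of the two theorems cover every $t$. Together with \eqref{eq:N}, they give the main result.

\begin{theorem}\label{thm:main}
Let $1\le t\le n-2$ and $t+1\le\delta\le n-1$, and let $q>n$ be a public prime. There is an explicit protocol that computes sums in $\F$ with $(t,\epsilon)$-network privacy on all $(t+1)$-connected networks of minimum degree at least $\delta$, where
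\[
\epsilon\le n^{O(n/\delta)}\,\frac{\log q}{q}.
\]
Its rounds, communication and local computation are at most $n^{O(n/\delta)}(\log q)^{O(1)}$.

In particular, for any constant $\gamma>0$ and $t\ge\gamma n$, a prime of $O(\kappa+\log n)$ bits gives error $2^{-\kappa}$ and complexity polynomial in $n$ and $\kappa$, on all $(t+1)$-connected networks.
\end{theorem}

We now return to optimization, starting with the setting of~\cite{gc,ggcv}. Let $h_i(x)=h_i^{(na)}(x)+\alpha_i^Tx$. The non-affine parts are public and, after a public scaling, each private $\alpha_i$ lies in $\{-B,\ldots,B\}^m$.

\begin{corollary}\label{cor:aff}
Fix $\gamma>0$ and let $\gamma n\le t\le n-2$. On all $(t+1)$-connected networks, the agents can all obtain the aggregate cost $\sum_ih_i$, and so minimize it locally, with $(t,2^{-\kappa})$-network privacy. The complexity of the protocol is polynomial in $n$, $m$, $\log B$ and $\kappa$.
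\end{corollary}
\begin{IEEEproof}
Take $q>2nB$ large enough that one summation has error at most $2^{-\kappa}/(mn)$. Run an independent summation for each coordinate and each receiver. Every agent recovers $\sum_i\alpha_i$, and the errors add.
\end{IEEEproof}

With an honest majority, the non-affine parts and the aggregate cost can be hidden too. Suppose each cost is described by a bit string of fixed length, and a Boolean circuit of size $L$ maps these descriptions to a solution $x^*$. The circuit may implement any deterministic exact or approximate solver. Convexity is not required.

\begin{corollary}\label{cor:all}
Fix $\gamma>0$ and let $\gamma n\le t<n/2$. On all $(t+1)$-connected networks, the agents can compute $x^*$ with $(t,2^{-\kappa})$-network privacy and complexity polynomial in $n$, $L$ and $\kappa$.
\end{corollary}
\begin{IEEEproof}
By~\cite{bgw}, on a complete network with private links, any circuit of size $L$ can be evaluated with perfect privacy against $t<n/2$ passive parties, using $L\,n^{O(1)}$ operations and messages in $\F$. Replace each message by a summation to its recipient, in which the sender inputs the message and the others input zero.

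By Theorem~\ref{thm:main}, we may replace these summations, one at a time, by exact delivery and a simulated view. The simulator needs the message only when its sender or recipient is corrupted, in which case it belongs to the adversary's view in the protocol of~\cite{bgw}. That view is in turn simulated from $x^*$ and the corrupted inputs. The total error is at most $L\,n^{O(1)}\epsilon$, which is below $2^{-\kappa}$ for a prime of $O(\kappa+\log(nL))$ bits.
\end{IEEEproof}

The connectivity requirement cannot be weakened, by the following standard argument. Suppose a set $\C$ of at most $t$ agents separates agents $i$ and $j$ in a connected, publicly known network, and everyone must learn the sum. Let $\pi_{a,b}$ be the law of $\view_\C$ when $x_i=a$, $x_j=b$ and the other inputs are zero. Since the two sides interact only through $\C$, the probability of each view is a factor depending on $a$ times a factor depending on $b$. Thus
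\[
\sum\sqrt{\pi_{0,0}\,\pi_{1,-1}}=\sum\sqrt{\pi_{1,0}\,\pi_{0,-1}} .
\]
Privacy makes the left side at least $1-2\epsilon$. Correctness makes the right side at most $2\sqrt\epsilon$, since a corrupted agent must distinguish the sums $1$ and $-1$. This is impossible for $\epsilon\le1/8$.

\section{Illustration}

Let $n=6$, $t=1$ and $r=1$, and let $\G$ be the ring $1,2,3,4,5,6$, so that $\S=\{6,1,2\}$. Let $h_i(x)=(x-x_i)^2$ with $\sum_ix_i=7$. To keep the numbers small, take $q=11$ and only three orders:
\begin{align*}
\sigma_1&=(2,6,3,5,4,1),\\
\sigma_2&=(3,2,4,5,6,1),\\
\sigma_3&=(1,2,3,6,5,4).
\end{align*}
Agent $4$ is a peak of $\sigma_1$ and $\sigma_3$, so only $\sigma_2$ is good. Agent $1$ must not learn this. On the ring $1,2,5,4,3,6$ it has the same neighbors, but $\sigma_2$ is bad.

Suppose that initially $(y,d_1,d_2,d_3)=(3,2,5,4)$.
\begin{enumerate}
\item The first stage announces random values, say $(\lambda_0,\lambda_2,\lambda_3)=(6,1,8)$. The update gives $(y,d_2,d_3)=(4,7,9)$.
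\item The second stage announces $\lambda_0=(7-4)/7=2$ and $\lambda_3=-9/7=5$, modulo $11$. The update gives $(y,d_3)=(7,0)$.
\item The third stage announces a random $\lambda_0$, which has no effect because $d_3=0$.
\end{enumerate}
Agent $1$ obtains the sum $7$, and hence the minimizer $7/6$. The announced values do not show in which stage the answer was reached.

\section{Concluding Remarks}

Against any constant fraction of static passive corruptions, sums can be computed in polynomial time while hiding the network, on every network where they can be computed privately at all. This protects finite-precision affine parts of the costs up to their aggregate. With an honest majority, it protects entire finitely described costs up to the computed solution.

The degree of the polynomial grows like $1/\gamma$, and Protocol A is not practical as stated. When $\delta=o(n)$ our bound is superpolynomial, and we prove no matching lower bound. We leave open whether all sparse $(t+1)$-connected networks admit an efficient protocol, and whether polynomial complexity can be combined with perfect privacy when $n>2t+3$.

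\begin{thebibliography}{99}

\bibitem{gc} N.~Gupta and N.~Chopra, ``Privacy of agents' costs in peer-to-peer distributed optimization,'' arXiv:1905.00733, 2019.

\bibitem{gv} S.~Gade and N.~H. Vaidya, ``Private learning on networks,'' arXiv:1612.05236, 2016.

\bibitem{ggcv} N.~Gupta, S.~Gade, N.~Chopra, and N.~H. Vaidya, ``Preserving statistical privacy in distributed optimization,'' arXiv:2004.01312, 2020.

\bibitem{hj} M.~Hinkelmann and A.~Jakoby, ``Communications in unknown networks: Preserving the secret of topology,'' \emph{Theoretical Computer Science}, vol.~384, 2007.

\bibitem{mor} T.~Moran, I.~Orlov, and S.~Richelson, ``Topology-hiding computation,'' in \emph{Proc. TCC}, 2015.

\bibitem{alm} A.~Akavia, R.~LaVigne, and T.~Moran, ``Topology-hiding computation on all graphs,'' \emph{Journal of Cryptology}, vol.~33, 2020.

\bibitem{bbcmm} M.~Ball, E.~Boyle, R.~Cohen, T.~Malkin, and T.~Moran, ``Is information-theoretic topology-hiding computation possible?'' in \emph{Proc. TCC}, 2019.

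\bibitem{ball} M.~Ball, E.~Boyle, R.~Cohen, L.~Kohl, T.~Malkin, P.~Meyer, and T.~Moran, ``Topology-hiding communication from minimal assumptions,'' \emph{Journal of Cryptology}, vol.~36, no.~4, art.~39, 2023.

\bibitem{bbc} D.~Banoun, E.~Boyle, and R.~Cohen, ``Information-theoretic topology-hiding broadcast: Wheels, stars, friendship, and beyond,'' in \emph{Proc. ITC}, LIPIcs vol.~304, 2024, pp.~1:1--1:13.

\bibitem{bgw} M.~Ben-Or, S.~Goldwasser, and A.~Wigderson, ``Completeness theorems for non-cryptographic fault-tolerant distributed computation,'' in \emph{Proc. STOC}, 1988.

\bibitem{ddwy} D.~Dolev, C.~Dwork, O.~Waarts, and M.~Yung, ``Perfectly secure message transmission,'' \emph{Journal of the ACM}, vol.~40, no.~1, 1993.

\bibitem{gkc} N.~Gupta, J.~Katz, and N.~Chopra, ``Information-theoretic privacy in distributed average consensus,'' arXiv:1809.01794, 2018.

\bibitem{beaver} D.~Beaver, ``Efficient multiparty protocols using circuit randomization,'' in \emph{Proc. CRYPTO}, 1991.

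\bibitem{hikn} D.~Harnik, Y.~Ishai, E.~Kushilevitz, and J.~B. Nielsen, ``OT-combiners via secure computation,'' in \emph{Proc. TCC}, 2008.

\bibitem{pw} B.~Przydatek and J.~Wullschleger, ``Error-tolerant combiners for oblivious primitives,'' in \emph{Proc. ICALP}, 2008.

\bibitem{indyk} P.~Indyk, ``A small approximately min-wise independent family of hash functions,'' \emph{Journal of Algorithms}, vol.~38, no.~1, 2001.

\end{thebibliography}
\end{document}
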